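# A Short Proof of the Identifiability of Transform Learning for Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-negative matrix factorization with transform learning (TL-NMF) fits an orthogonal transform together with a low-rank model of the variances of the transformed signal. Suppose that one orthogonal transform diagonalizes the covariances of all the frames, and that the resulting variances are positive and admit a non-negative factorization of at most the fitted rank. Zhang, Soubies, and Févotte proved that every global minimizer of the expected Gaussian negative log-likelihood then recovers the row-spaces of this transform that correspond to distinct variance profiles. We give a shorter, self-contained proof of their theorem. The objective is written as a constant plus a sum of non-negative terms, and the row-spaces are read off from the vanishing of these terms. The only inequality used is $\log x\le x-1$.**

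***Index Terms*—NMF, transform learning, identifiability, Itakura-Saito divergence, joint diagonalization.**

## I. Introduction

Non-negative matrix factorization (NMF) of audio signals is usually applied to a spectrogram computed with a fixed transform. Transform-learning NMF (TL-NMF) [1] treats this orthogonal transform as a further unknown, which raises the question of how much of it the data determine. Zhang, Soubies, and Févotte [2] answered this question for the expected negative log-likelihood of the Gaussian composite model (GCM) [3]. They assume that a true transform decorrelates each frame, with positive variances whose non-negative rank is at most the fitted rank. They show that every global minimizer recovers the true transform, up to the order of its rows and orthogonal mixing of rows with the same variances. Their proof first eliminates the NMF factors and then analyzes equality in Jensen's inequality. The elimination step also underlies their later work on joint diagonalization [4].

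In this note, we show that the proof becomes much shorter when the factors are kept. The excess of the objective over its minimum is a weighted sum of Itakura-Saito (IS) divergences between true and fitted rows of variances, and the theorem follows by setting each term to zero. Expansions of this kind are classical for matrix divergences [5]–[7]. Our contribution is the observation that one such expansion, applied to the full objective, proves the whole theorem. Section II-A recalls the model. Section II-B states the identity and the theorem, and compares the argument with earlier ones. Section III records two by-products. The complete proof is in the Appendix and uses no cited result.

*Notations:* The $n$-th column, $m$-th row, and $(m,n)$-th entry of a matrix $\mathbf X$ are written $\mathbf x_n$, $\underline{\mathbf x}_m$, and $x_{mn}$ or $[\mathbf X]_{mn}$. The linear span of the rows of $\mathbf X$ with indices in $B$ is $\mathbf{span}_B(\mathbf X)$. The indices $m,j$ run over $\{1,\dots,M\}$, and $n$ runs over $\{1,\dots,N\}$.

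## II. Transform Learning NMF

Let $\mathbf Y\in\mathbb R^{M\times N}$ be a random matrix whose columns are the frames of a signal, and fix a rank $K$. We call a triplet $(\mathbf\Phi,\mathbf W,\mathbf H)$ *admissible* if $\mathbf\Phi\in\mathbb R^{M\times M}$ is orthogonal, $\mathbf W\in\mathbb R_+^{M\times K}$, $\mathbf H\in\mathbb R_+^{K\times N}$, and all entries of $\mathbf V=\mathbf{WH}$ are positive.

### A. Gaussian Composite Model

The GCM treats the coefficients $[\mathbf{\Phi Y}]_{mn}$ as independent centered Gaussian variables with variances $v_{mn}$. Up to an additive constant, its expected negative log-likelihood is

$$
c(\mathbf\Phi,\mathbf W,\mathbf H)=\frac12\sum_{m,n}\left(\frac{\mathbb E([\mathbf{\Phi Y}]_{mn}^2)}{v_{mn}}+\log v_{mn}\right), \tag{1}
$$

which is minimized over admissible triplets.

The data need not be Gaussian, and the frames need not be independent. We assume only that there are an orthogonal $\bar{\mathbf\Phi}\in\mathbb R^{M\times M}$ and factors $\bar{\mathbf W}\in\mathbb R_+^{M\times\bar K}$, $\bar{\mathbf H}\in\mathbb R_+^{\bar K\times N}$ such that

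$$
\bar{\mathbf\Phi}\,\mathbb E(\mathbf y_n\mathbf y_n^\intercal)\,\bar{\mathbf\Phi}^\intercal=\mathrm{Diag}(\bar{\mathbf v}_n)\quad\text{for all } n, \tag{2}
$$

where $\bar{\mathbf V}=\bar{\mathbf W}\bar{\mathbf H}$ has positive entries. Positivity is part of the model in [2], and zero entries are treated in Section III. The further condition $\mathbb E(\mathbf y_n)=\mathbf 0$ of [2] will not be needed.

### B. Identifiability of $\mathbf\Phi$

We use the notion of identifiability introduced in [2].

**Definition 1.** *The rows of $\bar{\mathbf\Phi}$ indexed by a set $\bar B$ are identifiable if, for every global minimizer $(\mathbf\Phi,\mathbf W,\mathbf H)$ of $c$, some set $B$ satisfies $\mathbf{span}_B(\mathbf\Phi)=\mathbf{span}_{\bar B}(\bar{\mathbf\Phi})$.*

The IS divergence between two vectors $\mathbf a,\mathbf b$ with $N$ positive entries is

$$
\Delta(\mathbf a\,|\,\mathbf b)=\sum_n\left(\frac{a_n}{b_n}-\log\frac{a_n}{b_n}-1\right).
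$$

Since $\log x\le x-1$, with equality only at $x=1$, it is non-negative and vanishes only when $\mathbf a=\mathbf b$. The following identity carries the proof.

**Lemma 1.** *Assume (2) with $\bar{\mathbf V}$ entrywise positive, and let $\bar c=\frac12\sum_{j,n}(1+\log\bar v_{jn})$. For every admissible triplet, with $\mathbf D=\mathbf\Phi\bar{\mathbf\Phi}^\intercal$ and $\mathbf V=\mathbf{WH}$,*

$$
c(\mathbf\Phi,\mathbf W,\mathbf H)=\bar c+\frac12\sum_{m,j}d_{mj}^2\,\Delta(\underline{\bar{\mathbf v}}_j\,|\,\underline{\mathbf v}_m). \tag{3}
$$

Appendix A proves Lemma 1. For a single frame, (3) is the known expansion of the LogDet divergence in two eigenbases, found in Dhillon and Tropp [5] and in Kulis, Sustik, and Dhillon [6]. The same device gives the standard proof of Klein's inequality [7, Prop. 8.3.5]. What matters here is that the weights $d_{mj}^2$ do not depend on the frame, so that (3) compares entire rows of variances. At no cost, a fitted atom can overlap a true atom only if their variances agree in every frame.

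**Theorem 1** (Zhang, Soubies, and Févotte [2])**.** *Assume (2) with $\bar{\mathbf V}=\bar{\mathbf W}\bar{\mathbf H}$ entrywise positive, and let $K\ge\bar K$. Let $\mathbf u_1,\dots,\mathbf u_Q$ be the distinct rows of $\bar{\mathbf V}$, and set $\bar B_q=\{j:\underline{\bar{\mathbf v}}_j=\mathbf u_q\}$. Then the minimum of $c$ is $\bar c$, and for each $q$ the rows of $\bar{\mathbf\Phi}$ indexed by $\bar B_q$ are identifiable. More precisely, every global minimizer satisfies*

$$
\mathbf{span}_{B_q}(\mathbf\Phi)=\mathbf{span}_{\bar B_q}(\bar{\mathbf\Phi}),\qquad B_q=\{m:\underline{\mathbf v}_m=\mathbf u_q\}, \tag{4}
$$

*for all $q$.*

Appendix B proves Theorem 1. The sets $\bar B_q$ form the coarsest partition into sets of equal rows, which is the partition used in [2]. When $Q=M$, the transform is determined up to the signs and order of its rows, as in the uniqueness theorem for joint diagonalization [8].

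The proof in the manuscript version of [2], the only proof of the full statement that we know of, has four steps:

1. It constructs an exact NMF of the variances for every $\mathbf\Phi$, in order to minimize out $(\mathbf W,\mathbf H)$.
2. It bounds the reduced objective by Jensen's inequality.
3. It merges the weights $d_{mj}^2$ class by class and settles the equality case by contradiction, which defines $B_q$ and gives one inclusion in (4).
4. It counts the elements of $B_q$ to obtain the other inclusion.

Identity (3) replaces the first two steps. The last two disappear because the fitted variances, which we have kept, define $B_q$ directly, and the two inclusions are then symmetric.

The reduced objective of step 1 is Pham's joint-diagonalization criterion [4], [9]. Its minimizers can also be found from the equality case of Hadamard's inequality, followed by an argument on common eigenspaces. Majorization and Schur-concavity are used in [10, Thm. 1] to show that the true basis is one of these minimizers, without describing the others. Our argument needs neither the reduction nor any matrix inequality.

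*Illustration:* In the example of [2], $\bar{\mathbf V}$ has rows $\mathbf u_1,\mathbf u_1,\mathbf u_2,\mathbf u_2$, where $\mathbf u_1=(1,\,0.1,\,1.1)$ and $\mathbf u_2=(0.1,\,1,\,1.1)$. Keep $\mathbf V=\bar{\mathbf V}$ and rotate two rows of $\bar{\mathbf\Phi}$ by an angle $\theta$. By (3), rotating rows 1 and 2 leaves $c$ unchanged, while rotating rows 2 and 3 increases it by

$$
\tfrac12\sin^2\theta\,\big(\Delta(\mathbf u_1|\mathbf u_2)+\Delta(\mathbf u_2|\mathbf u_1)\big)=8.1\sin^2\theta .
$$

## III. Further Consequences

The proof of Theorem 1 does not depend on this section.

*a) The set of minimizers:* Under the assumptions of Theorem 1, condition (4) for all $q$ is also sufficient for an admissible triplet to be a global minimizer. Indeed, suppose that $d_{mj}\ne0$ and $j\in\bar B_q$. By (4), $\underline{\bar{\boldsymbol\phi}}_j$ is orthogonal to the rows of $\mathbf\Phi$ outside $B_q$. Hence $m\in B_q$, so $\underline{\mathbf v}_m=\underline{\bar{\mathbf v}}_j$, and every term of the sum in (3) vanishes.

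Comparing dimensions in (4) also gives $|B_q|=|\bar B_q|$. At a global minimizer, $\mathbf{WH}$ therefore equals $\bar{\mathbf W}\bar{\mathbf H}$ up to the order of its rows (compare [4, Sec. I]).

*b) Vanishing variances:* Suppose that (2) holds and $K\ge\bar K$, but $\bar{\mathbf V}$ has a zero entry. Take $\mathbf\Phi=\bar{\mathbf\Phi}$, pad $\bar{\mathbf W}$ and $\bar{\mathbf H}$ with zeros to rank $K$, and add $t>0$ to all their entries. The ratios in (1) are at most $1$, and the sum of logarithms tends to $-\infty$ as $t\to0$. Thus $c$ has no global minimizer, and Definition 1 holds vacuously.

The remedy used in [4] is to add $\epsilon>0$ to both $\mathbb E([\mathbf{\Phi Y}]_{mn}^2)$ and $v_{mn}$ in (1), and to allow all non-negative $\mathbf W,\mathbf H$. As $\sum_jd_{mj}^2=1$, the Appendix applies unchanged with $\bar v_{jn}+\epsilon$ and $v_{mn}+\epsilon$ in place of $\bar v_{jn}$ and $v_{mn}$. This shift does not alter which rows are equal, so (4) also holds at every global minimizer of the regularized objective.

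## IV. Conclusion

We have derived the identifiability theorem of [2] from the single identity (3) and the inequality $\log x\le x-1$. Like the original, the result concerns global minimizers of the expected objective, under the joint-diagonalization condition (2) and for $K\ge\bar K$. It makes no claim about finite samples, local minimizers, or uniqueness of the individual factors $\mathbf W$ and $\mathbf H$.

## Appendix

### A. Proof of Lemma 1

Since $\mathbf\Phi=\mathbf D\bar{\mathbf\Phi}$, condition (2) gives

$$
\mathbb E([\mathbf{\Phi Y}]_{mn}^2)=[\mathbf D\,\mathrm{Diag}(\bar{\mathbf v}_n)\,\mathbf D^\intercal]_{mm}=\sum_jd_{mj}^2\,\bar v_{jn}.
$$

The matrix $\mathbf D$ is orthogonal. Using $\sum_jd_{mj}^2=1$ in the first line below and $\sum_md_{mj}^2=1$ in the second, we get

$$
\begin{aligned}
2c(\mathbf\Phi,\mathbf W,\mathbf H)&=\sum_{m,j,n}d_{mj}^2\left(\frac{\bar v_{jn}}{v_{mn}}+\log v_{mn}\right),\\
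2\bar c&=\sum_{m,j,n}d_{mj}^2\,\big(1+\log\bar v_{jn}\big).
\end{aligned}
$$

Subtracting gives (3). $\square$

### B. Proof of Theorem 1

By (3), $c\ge\bar c$. Equality holds for $\mathbf\Phi=\bar{\mathbf\Phi}$ and $\mathbf V=\bar{\mathbf V}$, which is achieved by padding $\bar{\mathbf W}$ and $\bar{\mathbf H}$ with zeros, since $K\ge\bar K$. At any global minimizer, every term of the sum in (3) is therefore zero:

$$
d_{mj}\neq0\ \Longrightarrow\ \underline{\mathbf v}_m=\underline{\bar{\mathbf v}}_j .
$$

So whenever $d_{mj}\ne0$, we have $m\in B_q$ if and only if $j\in\bar B_q$. The relations $\mathbf\Phi=\mathbf D\bar{\mathbf\Phi}$ and $\bar{\mathbf\Phi}=\mathbf D^\intercal\mathbf\Phi$ then read

$$
\underline{\boldsymbol\phi}_m=\sum_{j\in\bar B_q}d_{mj}\,\underline{\bar{\boldsymbol\phi}}_j\quad(m\in B_q),
\qquad
\underline{\bar{\boldsymbol\phi}}_j=\sum_{m\in B_q}d_{mj}\,\underline{\boldsymbol\phi}_m\quad(j\in\bar B_q).
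$$

These are the two inclusions in (4). $\square$
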